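# DAI-YUAN AND FLETCHER-REEVES TYPE CONJUGATE GRADIENT METHODS CAN TAKE EXPONENTIALLY MANY STEPS ON QUADRATIC MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line search, the conjugate gradient method (CGM) minimizes one strongly convex quadratic function of $n$ variables in at most $n$ steps. We show that no polynomial bound holds for the unrestarted multiobjective Fletcher-Reeves, conjugate descent and Dai-Yuan CGMs, or for the sufficient descent Dai-Yuan type CGM of Peng, Tan and Yao. There are absolute constants $\kappa_0,c,C>0$ with the following property. For every $m\ge3$ there are $m$ quadratic objectives in at most $Cm$ variables, with Hessians between $I$ and $\kappa_0I$, and a starting point, such that these methods with exact line search do not bring the criticality measure below its initial value within $2^{cm}$ iterations. For a fixed relative accuracy and a fixed bound on the condition number, we prove a matching upper bound $2^{O(m)}$ on smooth strongly convex problems. With countably many quadratic objectives on a Hilbert space, the methods can fail to converge.

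*2020 Mathematics Subject Classification.* 90C29, 90C25, 90C60, 65K05.

*Key words and phrases.* Multiobjective optimization, conjugate gradient method, exact line search, iteration complexity, exponential lower bound.

## 1. Introduction

We study the multiobjective optimization problem (MOP)

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top \tag{1.1}$$

with continuously differentiable objectives. Let $\mathcal Q(x,d)=\max_i\langle\nabla F_i(x),d\rangle$, and let $v(x)$ be the steepest descent direction of Fliege and Svaiter [5]. Its norm measures how far $x$ is from being Pareto critical. Writing $v_k=v(x_k)$, the multiobjective CGMs of Lucambio Pérez and Prudente [11] take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=v_0,\qquad d_k=v_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.2}$$

Their versions of the Fletcher-Reeves (FR) [4], conjugate descent (CD) and Dai-Yuan (DY) [1] parameters are

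$$\beta_k^{FR}=\frac{\|v_k\|^2}{\|v_{k-1}\|^2},\quad \beta_k^{CD}=\frac{\|v_k\|^2}{-\mathcal Q(x_{k-1},d_{k-1})},\quad \beta_k^{DY}=\frac{\|v_k\|^2}{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1})}. \tag{1.3}$$

The convergence results of [11] apply to fractions of these parameters. Peng, Tan and Yao [13], following the scalar method of Jiang and Jian [9], proposed instead

$$\beta_k^{NMDY}=\frac{\|v_k\|^2}{\max\{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1}),\ \mu|\mathcal Q(x_k,d_{k-1})|\}},\qquad\mu>1. \tag{1.4}$$

This parameter gives sufficient descent for arbitrary step lengths, and [13, Theorem 4.4] asserts that $\liminf\|v_k\|=0$ under the Wolfe conditions. The last step of that proof has a gap: the lower bound obtained for $\mathcal Q^2(x_k,d_k)/\|d_k\|^2$ has order $k^{-2}$, so it is summable. Under the two standing conditions of [13], the conclusion nevertheless follows from a recent theorem of Lucambio Pérez and Prudente [12, Theorem 4.3]. They also prove global convergence of the unscaled FR and DY methods under suitable Wolfe-type searches.

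Global convergence is thus available. The reason for using a CGM, however, is its efficiency, and the basic evidence for that is finite termination on quadratics [7]. This leads to two questions.

(i) Do these CGMs with exact line search reach a fixed relative accuracy in polynomially many steps, at least on strongly convex quadratic MOPs with bounded condition number?

(ii) How does their worst-case iteration count on strongly convex MOPs depend on the number $m$ of objectives?

We answer (i) in the negative. Theorem 5.7 gives, for every $m\ge3$, a quadratic MOP with $n\le Cm$ and $I\preceq\nabla^2F_i\preceq\kappa_0I$ on which all four methods, with exact line search and $d_0=v_0$, satisfy

$$\|v(x_k)\|\ge\|v(x_0)\|\qquad\text{for all }k\le2^{cm}.$$

Here $\kappa_0,c,C$ are absolute constants. This is an analogue for multiobjective CGMs of the Klee-Minty theorem for the simplex method [10]. On the same problems, steepest descent halves $\|v\|$ in a number of steps independent of $m$ and $n$.

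For (ii), Theorem 4.1 shows that $(2/\varepsilon)^{O(m)}$ iterations reduce $\|v\|$ by the factor $\varepsilon$ on smooth strongly convex MOPs with condition number at most a fixed $\kappa$. Hence, for fixed $\kappa\ge\kappa_0$ and $\varepsilon\in(0,1)$, the worst case with exact line search is $2^{\Theta(m)}$. Proposition 4.2 shows that a classical truncation of $\beta_k$ removes the dependence on $m$.

Powell [15] observed that the scalar FR method takes many short steps once its direction is nearly orthogonal to the gradient, and Das Gupta et al. [3] studied its worst case on smooth strongly convex functions. On a single well-conditioned quadratic, the standard start excludes such behaviour. In our examples each additional quadratic objective shortens all later steps by a constant factor. Our upper bound is a quantitative form of the idea in [12] of controlling $\langle v_k,d_{k-1}\rangle$ by the decrease of $F$. Rates for multiobjective steepest descent can be found in [6, 16].

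Section 2 collects preliminaries, and Section 3 describes the methods. Section 4 proves the upper bounds. Section 5 constructs the exponentially slow problems, and Section 6 concludes.

## 2. Preliminaries

The function $\mathcal Q(x,\cdot)$ is positively homogeneous and subadditive.

**Definition 2.1** ([5])**.** A vector $d$ is a descent direction at $x$ if $\mathcal Q(x,d)<0$. A point with no descent direction is Pareto critical.

The steepest descent direction is $v(x)=\arg\min_d\{\mathcal Q(x,d)+\frac12\|d\|^2\}$.

**Proposition 2.2** ([5])**.** *The vector $-v(x)$ is the element of least norm in the convex hull of $\nabla F_1(x),\dots,\nabla F_m(x)$, and $\mathcal Q(x,v(x))=-\|v(x)\|^2$. The point $x$ is Pareto critical if and only if $v(x)=0$.*

When $v(x)\ne0$, we put $p(x)=v(x)/\|v(x)\|^2$.

**Lemma 2.3.** *Let $p=-\sum_i\lambda_i\nabla F_i(x)$ with $\lambda_i\ge0$. Suppose that $\langle\nabla F_i(x),p\rangle\le-1$ for all $i$, with equality whenever $\lambda_i>0$. Then $v(x)\neq0$ and $p(x)=p$.*

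*Proof.* We have $p\ne0$ and $\|p\|^2=\sum_i\lambda_i$, so $-p/\|p\|^2$ lies in the convex hull of the gradients. Every $g$ in this hull satisfies $\langle g,-p\rangle\ge1$, and hence $\|g\|\ge1/\|p\|$. Thus $v(x)=p/\|p\|^2$. □

We use the following condition. The modulus $1$ is a normalization, obtained by multiplying all objectives by one constant.

**Condition A.** Each $F_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.

Under Condition A, for $\alpha\ge0$,

$$\alpha\|d\|^2\le\mathcal Q(x+\alpha d,d)-\mathcal Q(x,d)\le\kappa\alpha\|d\|^2. \tag{2.1}$$

## 3. DY and FR type conjugate gradient methods for MOPs

Given $0<\rho<\sigma<1$, the Wolfe conditions of [11] are

$$F_i(x_{k+1})\le F_i(x_k)+\rho\alpha_k\mathcal Q(x_k,d_k)\quad\text{for all }i,\qquad \mathcal Q(x_{k+1},d_k)\ge\sigma\mathcal Q(x_k,d_k). \tag{3.1}$$

The line search is exact if

$$\mathcal Q(x_{k+1},d_k)=0. \tag{3.2}$$

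**Algorithm 1**

*Step 0. Choose $x_0$ and a formula for $\beta_k$. Set $k=0$.*

*Step 1. Compute $v_k$. If $v_k=0$, stop.*

*Step 2. Compute $d_k$ from (1.2).*

*Step 3. Find $\alpha_k>0$ satisfying (3.1) (Wolfe version) or (3.2) (exact version).*

*Step 4. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.*

**Remark 3.1.** (i) Under Condition A, (2.1) shows that the exact step along a descent direction exists and is unique. It decreases each objective by at least $\alpha_k^2\|d_k\|^2/2\ge\alpha_k|\mathcal Q(x_k,d_k)|/(2\kappa)$. Thus it satisfies (3.1) with $\rho=1/(2\kappa)$ and $\sigma=3/4$.

(ii) For convex quadratics, the trapezoidal rule shows that exact steps satisfy (3.1) for every $\rho\le1/2$ and every $\sigma$. They also satisfy the strong Wolfe conditions.

(iii) With exact steps, $\beta_k^{CD}=\beta_k^{DY}=\beta_k^{NMDY}$ for every $\mu$.

Case (a) of the next lemma is essentially [13, Lemmas 3.2 and 3.3], written in the form used in [12].

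**Lemma 3.2.** *Let $c_\mu=1-1/\mu$. Suppose that either*

(a) *$0\le\beta_k\le\beta_k^{NMDY}$ for all $k$, or*

(b) *the steps are exact and one of the formulas (1.3) is used.*

*Then there are numbers $\omega_k$ such that*

$$c_\mu\|v_k\|^2\le\omega_k\le-\mathcal Q(x_k,d_k),\qquad 0\le\beta_k\le\omega_k/\omega_{k-1}. \tag{3.3}$$

*Proof.* For $\beta_k\ge0$ we have $\mathcal Q(x_k,d_k)\le-\|v_k\|^2+\beta_k\mathcal Q(x_k,d_{k-1})$. In case (a), suppose inductively that $d_{k-1}$ is a descent direction. The denominator $B_k$ in (1.4) is then positive, and $\beta_kB_k\le\|v_k\|^2$. Therefore $\mathcal Q(x_k,d_k)\le-c_\mu\|v_k\|^2$ and

$$\mathcal Q(x_k,d_k)\le\beta_k\big(\mathcal Q(x_k,d_{k-1})-B_k\big)\le\beta_k\mathcal Q(x_{k-1},d_{k-1}).$$

Take $\omega_k=-\mathcal Q(x_k,d_k)$. In case (b), CD and DY reduce to (a), and for FR we take $\omega_k=\|v_k\|^2$. □

The following lemma will identify the iterates in our examples.

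**Lemma 3.3.** *Assume Condition A. Let $x_0,\dots,x_N$ be noncritical points, and put $u_0=p(x_0)$ and $u_k=u_{k-1}+p(x_k)$. Suppose that, for $1\le k\le N$, the vector $x_k-x_{k-1}$ is a positive multiple of $u_{k-1}$ and*

$$\mathcal Q(x_k,u_{k-1})=\langle\nabla F_1(x_k),u_{k-1}\rangle=0,\qquad\langle\nabla F_1(x_k),p(x_k)\rangle=-1.$$

*Then $x_0,\dots,x_N$ are the iterates of the exact version of Algorithm 1 for each parameter in (1.3) and (1.4).*

*Proof.* We have $\mathcal Q(x_0,u_0)=-1$. For $k\ge1$, subadditivity gives $\mathcal Q(x_k,u_k)\le-1$, and $F_1$ attains equality. Put $d_k=\|v_k\|^2u_k$. Then $\mathcal Q(x_k,d_k)=-\|v_k\|^2$ and $\mathcal Q(x_k,d_{k-1})=0$. So the steps are exact, all four parameters equal $\|v_k\|^2/\|v_{k-1}\|^2$, and (1.2) holds. □

## 4. Convergence analysis

Put $b=\rho(1-\sigma)/\kappa$. Under Condition A, (2.1) and (3.1) give

$$\alpha_k\ge b\,\frac{|\mathcal Q(x_k,d_k)|}{\|d_k\|^2},\qquad \Delta_{i,k}:=F_i(x_k)-F_i(x_{k+1})\ge b\,\frac{\mathcal Q^2(x_k,d_k)}{\|d_k\|^2}. \tag{4.1}$$

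For exact steps we use the values of $\rho$ and $\sigma$ in Remark 3.1(i).

**Theorem 4.1.** *Assume Condition A, and let Algorithm 1 satisfy (a) or (b) of Lemma 3.2. There is $C=C(\kappa,\mu,\rho,\sigma)$ such that, for every $\varepsilon\in(0,1)$, some $k\le(2/\varepsilon)^{Cm}$ satisfies $\|v_k\|\le\varepsilon\|v_0\|$.*

*Proof.* Suppose that $\|v_k\|>\varepsilon\|v_0\|$ for $0\le k\le N$, where $N\ge1$. Write $v_k=-\nabla f_k(x_k)$, where $f_k=\sum_i\lambda_i^kF_i$ is a convex combination of the objectives. Put

$$u_k=d_k/\omega_k,\qquad r_k=\|u_k\|,\qquad\delta_k=\sum_i\lambda_i^k\Delta_{i,k-1}.$$

By (3.3) and (4.1), both $\alpha_k\omega_k$ and $\Delta_{i,k}$ are at least $b/r_k^2$. Thus $1\le r_{k-1}^2\delta_k/b$, and convexity of $f_k$ gives

$$\langle v_k,u_{k-1}\rangle\le\frac{\delta_k}{\alpha_{k-1}\omega_{k-1}}\le\frac{r_{k-1}^2\delta_k}{b}.$$

Since $u_k=v_k/\omega_k+\theta_ku_{k-1}$ with $\theta_k\in[0,1]$, it follows that

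$$r_k^2\le r_{k-1}^2\Big(1+\frac{3\delta_k}{bc_\mu^2\|v_k\|^2}\Big). \tag{4.2}$$

For $0\le k\le N$ define

$$G_{i,k}=F_i(x_k)-F_i(x_N)+\varepsilon^2\big(F_i(x_0)-F_i(x_N)\big)>0.$$

Strong convexity and $f_0(x_k)\le f_0(x_0)$ give $\|x_k-x_0\|\le2\|v_0\|$. Applying $f_k(x)-\min f_k\le\frac12\|\nabla f_k(x)\|^2$ at $x_k$ and at $x_0$, we obtain

$$\sum_i\lambda_i^kG_{i,k}\le\tfrac12\|v_k\|^2+\tfrac12\varepsilon^2\big(\|v_k\|+2\kappa\|v_0\|\big)^2\le5\kappa^2\|v_k\|^2.$$

Hence $\lambda_i^k/\|v_k\|^2\le5\kappa^2/G_{i,k}$. With $q=15\kappa^2/(bc_\mu^2)\ge1$, (4.2) yields

$$\frac{r_k^2}{r_{k-1}^2}\le1+q\sum_i\frac{\Delta_{i,k-1}}{G_{i,k}}\le\prod_{i=1}^m\Big(\frac{G_{i,k-1}}{G_{i,k}}\Big)^q.$$

The products telescope, so $r_k^2\le(1+\varepsilon^{-2})^{qm}/(c_\mu^2\|v_0\|^2)$ for $k\le N$. On the other hand,

$$\sum_{k<N}\frac b{r_k^2}\le f_0(x_0)-f_0(x_N)\le\tfrac12\|v_0\|^2.$$

Therefore $N\le(1+\varepsilon^{-2})^{qm}/(2bc_\mu^2)$, which proves the assertion. □

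For comparison, consider the Hestenes-Stiefel parameter of [11],

$$\beta_k^{HS}=\frac{\mathcal Q(x_{k-1},v_k)-\mathcal Q(x_k,v_k)}{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1})}.$$

The truncation below follows the hybrid method of Dai and Yuan [2]. Its analysis combines the classical argument of [14] with the merit function used in [16]. It includes steepest descent.

**Proposition 4.2.** *Assume Condition A, and let $0\le\beta_k\le\max\{0,\min\{\beta_k^{HS},\beta_k^{NMDY}\}\}$ in Algorithm 1. Then*

$$\|v_k\|^2\le\kappa\Big(1-\frac{2bc_\mu^2}{(1+\kappa)^2}\Big)^k\|v_0\|^2.$$

*Proof.* The numerator of $\beta_k^{HS}$ has modulus at most $\kappa\alpha_{k-1}\|d_{k-1}\|\|v_k\|$. By (2.1), its denominator is at least $\alpha_{k-1}\|d_{k-1}\|^2$. Thus $\|d_k\|\le(1+\kappa)\|v_k\|$. By (3.3) and (4.1), every objective decreases by at least $bc_\mu^2\|v_k\|^2/(1+\kappa)^2$, and so does

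$$U(x)=\sup_y\min_i\big(F_i(x)-F_i(y)\big).$$

Taking $y=x+v(x)/\kappa$ gives $U(x)\ge\|v(x)\|^2/(2\kappa)$. Strong convexity gives $U(x)\le\|v(x)\|^2/2$. The assertion follows. □

## 5. Worst-case quadratic problems

When $\|u_k\|$ is large, the recursion in Lemma 3.3 is a difference scheme with step size of order $1/\|u_k\|$. We choose $F_1$ so that the limiting equation has a travelling wave solution. The objective $F_2$ places the method on this wave in one step. Each remaining objective decreases along the whole wave but affects $v$ only during one short time interval. During that interval it multiplies $\|u_k\|$ by a fixed factor and corrects the accumulated error.

We first work in the real space $L^2(\mathbb R)$ and later restrict to a subspace of dimension $O(m)$. In this section $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 5.1. A travelling wave and two quadratic functions

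Let $w(t)=1+t^2$ and $\|x\|_t=\|w(\cdot-t)x\|$. Since $w(t-s)\le2w(\xi-t)w(\xi-s)$ and $|w'|\le w$,

$$|\langle b,x\rangle|\le\frac{2\|b\|_s\|x\|_t}{w(t-s)},\qquad\|x\|\le\|x\|_t\le\exp(|t-s|)\,\|x\|_s. \tag{5.1}$$

Choose a smooth function $\phi\ge0$ that is positive exactly on $(1,4)$. Put $f(\xi)=\int\phi(\omega)\sin(\omega\xi)\,d\omega$, scaled so that $\|f''\|=1$. This is a Schwartz function whose Fourier transform is nonzero exactly on $\Sigma=\{1<|\omega|<4\}$.

Let $D$ be a Fourier multiplier whose symbol is smooth and even, takes values in $[\frac12,5]$, equals $|\omega|$ on $\Sigma$, and is constant for large $|\omega|$. It is a multiple of the identity plus convolution with a Schwartz function. Hence it preserves Schwartz functions and is bounded in $\|\cdot\|_t$, uniformly in $t$. Define

$$A=D^2\succeq\tfrac14I,\qquad F_1(x)=\tfrac12\langle Ax,x\rangle,\qquad z(t)=f(\cdot-t).$$

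Then $z(0)=f$, the value $F_1(z(t))$ is constant, and

$$z''=-Az,\qquad\|Az\|=\langle Az',z'\rangle=1,\qquad\langle Az,z'\rangle=\langle Az,Az'\rangle=0. \tag{5.2}$$

For a quadratic function $G$ put

$$\varphi_G(t)=G(z(t)),\qquad\psi_G(t)=\langle\nabla G(z(t)),Az(t)\rangle=\langle\nabla^2G\,z'(t),z'(t)\rangle-\varphi_G''(t).$$

The function $\varphi_G$ will govern the line search, and $\psi_G$ will govern the effect of $G$ on $v$.

Call $G$ *local* if $G(x)=\text{const}+\langle b,x\rangle+\langle Bx,x\rangle$, where $b$ is a Schwartz function and $B$ is an integral operator with a symmetric Schwartz kernel. In this case $\|Bx\|_0\le C_B\|x\|$.

Let $\mathcal S_\Sigma$ be the space of real functions with Fourier transform in $C_c^\infty(\Sigma)$. For $\alpha\in\mathcal S_\Sigma$, division by the Fourier transform of $f$ gives a functional $\ell_\alpha=\langle b,\cdot\rangle$, with $b$ Schwartz, such that $\ell_\alpha(z(t))=\alpha(t)$. In the same way, every real symmetric function with Fourier transform in $C_c^\infty(\Sigma\times\Sigma)$ has the form $\langle Bz(t),z(t')\rangle$, with $B$ as above.

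**Lemma 5.1.** (i) *For every Schwartz function $g$ with $\langle g,z'(0)\rangle=0$, there is a local $N_g$ with $\varphi_{N_g}\equiv0$ and $\nabla N_g(f)=g$.*

(ii) *There is a local $N_*$ with $\varphi_{N_*}\equiv0$, $\nabla N_*(f)=0$ and $\psi_{N_*}(t)=2t^2\chi(t)^2$, where $\chi$ is smooth and everywhere positive.*

*Proof.* (i) Let $a(t)=\langle g,z(t)\rangle$, and choose $\alpha\in\mathcal S_\Sigma$ with $\alpha(0)=1$. The function

$$a-a(0)+a(0)(1-\alpha)^2=a-a(0)(2\alpha-\alpha^2)$$

vanishes to second order at $0$, and its Fourier transform lies in $C_c^\infty(-8,8)$. By the Paley-Wiener theorem it equals $t^2a_1(t)$, where the Fourier transform of $a_1$ also lies in $C_c^\infty(-8,8)$.

Since $\Sigma+\Sigma=(-8,8)$, a partition of unity splits $a_1$ into finitely many pieces $\tilde a$, each with spectrum near a point $\omega_1+\omega_2$ with $\omega_1,\omega_2\in\Sigma$. For each piece form $\tilde a(t)k(t'-t)$, where $k$ is Schwartz, $k(0)=1$, and the spectrum of $k$ is near $\omega_2$. This function has spectrum near $(\omega_1,\omega_2)$. Summing, taking the real part and symmetrizing gives a function $K$ with Fourier transform in $C_c^\infty(\Sigma\times\Sigma)$ and $K(t,t)=a_1(t)$.

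Choose $B$ with $\langle Bz(t),z(t')\rangle=tt'K(t,t')$. This expression vanishes when $t=0$ or $t'=0$. Therefore

$$N_g(x)=\langle g,x-f\rangle+a(0)\,\ell_\alpha(x-f)^2-\langle B(x-f),x-f\rangle$$

has the required properties.

(ii) Take $\chi>0$ with Fourier transform in $C_c^\infty(-1,1)$. For example, convolve a Gaussian with the square of a nonzero real function whose transform lies in $C_c^\infty(-\frac12,\frac12)$. Put $\chi_1=\chi\cos2t$, $\chi_2=\chi\sin2t$ and

$$N_*=\sum_{i=1}^2\big(\ell_{t^2\chi_i}^2-\ell_{t\chi_i}\ell_{t^3\chi_i}\big).$$

Then $\varphi_{N_*}\equiv0$. All the functionals vanish at $f$, so $\nabla N_*(f)=0$. The formula for $\psi_{N_*}$ follows from $((t^2\chi_i)')^2-(t\chi_i)'(t^3\chi_i)'=t^2\chi_i^2$. □

We next choose a convex quadratic that decreases along the wave. For $a,\lambda>0$ let

$$W(\xi)=\lambda\big(2-\arctan(\xi/a)\big),\qquad M(x)=\tfrac12\int W(\xi)\,(Dx)(\xi)^2\,d\xi.$$

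Then $\inf W>0$ and

$$\varphi_M'(t)=-\frac\lambda2\int\frac a{a^2+\xi^2}\,(Df)(\xi-t)^2\,d\xi.$$

We have $Df(0)=0$ and $(Df)'(0)>0$. Hence $\varphi_M'''(0)/\varphi_M'(0)\to+\infty$ as $a\to0$. This ratio tends to $0$ as $a\to\infty$, because $\int((Df)^2)''=0$. We can therefore fix $a$, and then $\lambda$, so that

$$\varphi_M'(0)=-\|f'\|^2,\qquad\varphi_M'''(0)=-2,\qquad\varphi_M'(t)\le-c/w(t). \tag{5.3}$$

The last inequality follows by restricting the integral to $|\xi-t|\le1$.

**Lemma 5.2.** *There are a quadratic $H$, with $H-M$ local, and a constant $c_1>0$ such that, for all $t\in\mathbb R$,*

$$\nabla H(f)=-z'(0),\qquad\varphi_H'(t)\le-c/w(t),\qquad c_1\min\{1,t^2\}\le\psi_H(t)\le Ct^2.$$

*Proof.* By (5.3), the Schwartz function $g=-z'(0)-\nabla M(f)$ is orthogonal to $z'(0)$. Put $H_0=M+N_g$. Then $\varphi_{H_0}=\varphi_M$ and $\nabla H_0(f)=-z'(0)$, so $\psi_{H_0}(0)=0$. At $t=0$ we have $\langle\nabla H_0,z'''\rangle=1$ by (5.2), and

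$$-2=\varphi_{H_0}'''=3\langle\nabla^2H_0z',z''\rangle+1,\qquad\psi_{H_0}'=-\langle\nabla^2H_0z',z''\rangle-1=0.$$

As $t\to\pm\infty$, the contribution of the local part to $\psi_{H_0}$ tends to zero by (5.1). Thus $\psi_{H_0}(t)\to W(\pm\infty)\|Az\|^2>0$. It follows that $|\psi_{H_0}|\le Ct^2$ everywhere and $\psi_{H_0}\ge c$ outside a compact interval. By Lemma 5.1(ii), $H=H_0+\Lambda N_*$ works for large $\Lambda$. □

The next quadratic has no curvature in the direction $z'(0)$. This will permit a long first step.

**Lemma 5.3.** *There are $K>0$ and $\ell=\ell_\alpha$ with $\ell(z'(0))=1$ such that, with $\tilde M=M+KF_1$, the function $G(x)=\tilde M(x-\ell(x)z'(0))$ satisfies*

$$\varphi_G'(t)\le-c\min\{1,t\}/w(t),\qquad\psi_G(t)\ge2\qquad(t\ge0).$$

*Proof.* The function $\psi_M$ is bounded and $\psi_{F_1}=1$. Choose $K$ so that $\psi_{\tilde M}\ge4$. For a $C^2$ function $\alpha$, put $\tilde z(t)=z(t)-\alpha(t)z'(0)$. The quantities to be estimated are

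$$\varphi'=\langle\nabla\tilde M(\tilde z),\tilde z'\rangle,\qquad\psi=-\langle\nabla\tilde M(\tilde z),\tilde z''\rangle.$$

First let $\alpha(t)$ be $\int_0^t(1-r/\vartheta)_+^2\,dr$ multiplied by a fixed smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Here $\vartheta>0$ is small.

For $t\ge\vartheta$, the functions $\alpha,\alpha',\alpha''$ are bounded by $C\vartheta$ and vanish for $t\ge2$. Hence $\varphi'\le-c/w$ and $\psi\ge3$ there. For $0\le t\le\vartheta$ we have $\langle\nabla\tilde M(\tilde z),z'(0)\rangle\le-c$, $\alpha''\le0$ and $1-\alpha'\ge t/\vartheta$. Hence

$$\psi\ge4-C\vartheta\ge3,\qquad\varphi'\le-ct/\vartheta+Ct\le-t.$$

Fix such a $\vartheta$.

It remains to replace $\alpha$ by an element of $\mathcal S_\Sigma$. Let $\mathcal X$ be the space of $C^2$ functions on $[0,\infty)$ such that $w\alpha^{(l)}\to0$ at infinity for $l\le2$, with norm $\max_{l\le2}\sup w|\alpha^{(l)}|$. A continuous functional on $\mathcal X$ that annihilates $\mathcal S_\Sigma$ defines a tempered distribution supported in $[0,\infty)$ whose Fourier transform vanishes on $\Sigma$. That transform is the boundary value of a function holomorphic in a half-plane. Since it vanishes on an interval, it vanishes identically [8, Sections 3.1 and 7.4]. Schwartz functions are dense in $\mathcal X$, so the functional is zero. By the Hahn-Banach theorem, $\mathcal S_\Sigma$ is dense in $\mathcal X$.

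We can therefore approximate $\alpha$ within any $\delta>0$ by an element of $\mathcal S_\Sigma$, rescaled to keep $\alpha'(0)=1$. This changes $\varphi'$ by at most $C\delta/w$, and changes $\varphi''$ and $\psi$ by at most $C\delta$. It also preserves $\varphi'(0)=0$. For small $\delta$ the assertions follow. □

We call a pair $(x,y)$ *$\delta$-close at time $t$* if

$$\langle Ax,y\rangle=0,\qquad\|x-z(t)\|_t+\|y-z'(t)\|_t\le\delta.$$

**Lemma 5.4.** *If $(x,y)$ is $\delta$-close at time $t$ and $\delta\le1$, then*

$$|\langle\nabla H(x),y\rangle-\varphi_H'(t)|\le C\delta/w(t).$$

*The same holds for the function $G$ of Lemma 5.3.*

*Proof.* Each of the two functions is a sum of $M$, a multiple of $F_1$ and a local quadratic. The multiple of $F_1$ contributes nothing, and the local part is handled by (5.1). Since $\int Dx\,Dy=0$,

$$\langle\nabla M(x),y\rangle=\int\big(W(\xi)-W(t)\big)\,Dx\,Dy\,d\xi.$$

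The same identity holds for $(z(t),z'(t))$. From $|W'|\le C/w$ we get $|W(\xi)-W(t)|\le Cw(\xi-t)^2/w(t)$. The bilinear form on the right is thus bounded by $C\|x\|_t\|y\|_t/w(t)$, which gives the estimate. □

### 5.2. One stage of the construction

We use two small absolute constants. First $\tau\in(0,\frac14)$ is fixed, as specified in the proof of Lemma 5.6. Then $h>0$ is taken sufficiently small in terms of $\tau$. The constants $C,c$ depend on neither. Constants in $O(\cdot)$ may depend on $\tau$, but not on $h$, on $m$ or on the stage.

Fix $m\ge3$. Let $E$ consist of the step functions on a uniform grid covering $[-L,m+L]$, extended by zero, and let $P$ be the orthogonal projection onto $E$. We choose $L$ large and the mesh small, depending only on $h$, so that

$$\|Px\|_t\le2\|x\|_t,\qquad\|(I-P)z^{(l)}(t)\|_t\le h^6\qquad(l\le2,\ 0\le t\le m). \tag{5.4}$$

This is possible because $P$ averages over cells and $f$ is Schwartz. The ratio $(\dim E)/m$ is bounded in terms of $h$ alone. The gradient of a function restricted to $E$ is $P$ applied to its gradient in $L^2$.

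A *switch at time* $s\in[0,m]$ is a quadratic

$$H_*(x)=H\big(x(\cdot+s)\big)-\langle a+\theta Az(s),x\rangle,$$

where

$$\|a\|_s\le h^{1/3},\qquad\langle a,Az(s)\rangle=\langle a,Az'(s)\rangle=0,\qquad|\theta|\le\theta_0:=c_1h^2/4. \tag{5.5}$$

Given a switch and $x\in E\setminus\{0\}$, define

$$g=PAx,\qquad S=-\langle\nabla H_*(x),g\rangle,\qquad q=P\nabla H_*(x)+Sg/\|g\|^2.$$

Thus $q$ is the component of $P\nabla H_*(x)$ orthogonal to $g$.

**Lemma 5.5.** *Let $(x,y)\in E\times E$ be $h^{5/2}$-close at time $t\in[0,m]$. Then:*

(i) *$\langle\nabla H_*(x),y\rangle<0$.*

(ii) *If $|t-s|\ge h$, then $S\le-\frac{c_1}5\min\{1,(t-s)^2\}$.*

(iii) *If $|t-s|<h$, then $S=O(h^2)$, $\|q+P(z'(s)+a)\|_s=O(h)$ and $c\le\|q\|\le C$. In this case $S<0$ if $\theta=-\theta_0$, while $S\ge\theta_0/4$ if $\theta=\theta_0$ and $|t-s|\le ch$.*

*Proof.* By Lemmas 5.2 and 5.4, translated by $s$, and by (5.1),

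$$\langle\nabla H_*(x),y\rangle\le\big(-c+O(h^{1/3})\big)/w(t-s)<0.$$

Next, $\|g-Az(t)\|_t=O(h^{5/2})$ by (5.4), so

$$S=-\big[\psi_H(t-s)-\langle a,Az(t)\rangle\big]+\theta\langle Az(s),Az(t)\rangle+O(h^{5/2}).$$

By (5.5), $|\langle a,Az(t)\rangle|\le Ch^{1/3}\min\{1,(t-s)^2\}$. The bracket therefore lies between $\frac{c_1}2\min\{1,(t-s)^2\}$ and $C(t-s)^2$. The coefficient of $\theta$ has modulus at most $1$, and it is at least $\frac12$ when $|t-s|<h$. All assertions on $S$ follow.

Finally, $|t-s|<h$ implies $\|x-z(s)\|_s=O(h)$. Since $\nabla H(f)=-z'(0)$ and $\nabla^2H$ is bounded in $\|\cdot\|_0$, the assertions on $q$ follow. □

For such $x$ put

$$\nu=\begin{cases}S/(\|g\|^2\|q\|^2),&S>0,\\0,&S\le0,\end{cases}\qquad\quad\tilde p(x)=-\frac g{\|g\|^2}-\nu q. \tag{5.6}$$

Then $\nu=O(h^2)$, and $\nu=0$ unless $|t-s|<h$. Moreover,

$$\langle Ax,\tilde p(x)\rangle=-1,\qquad\langle\nabla H_*(x),\tilde p(x)\rangle=\min\{S,0\}/\|g\|^2. \tag{5.7}$$

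We study the recursion

$$u^+=u+\tilde p(x),\qquad x^+=x+\Phi(u^+),\qquad\text{where }\Phi(u)=u/\langle Au,u\rangle. \tag{5.8}$$

By (5.7), it preserves the relation $\langle Ax,u\rangle=0$. Note also that $\Phi\circ\Phi$ is the identity. Put

$$\eta=h^{9/2},\qquad R_j=h^{-10}(1+h^4)^j,\qquad N_j=\lceil\tau R_j\rceil,\qquad T_1=0,\qquad T_{j+1}=T_j+N_j/R_j.$$

Then $T_{m-1}\le m$. Call $(x,u)\in E\times E$ *admissible for stage $j$* if

$$\langle Ax,u\rangle=0,\qquad\|x-z(T_j)\|_{T_j}\le\eta,\qquad\|u/R_{j-1}-z'(T_j)\|_{T_j}\le\eta/\tau^2.$$

**Lemma 5.6.** *Let $1\le j\le m-2$. Suppose that $(x,u)$ is admissible for stage $j$ and $|F_1(x)-F_1(f)|\le h^5$. Then there is a switch $H_j$ at time $s_j=T_j+h$ with the following properties. After $l$ steps of (5.8), where $0\le l\le N_j$, the current pair $(x,u/R_j)$ is $h^{5/2}$-close at time $T_j+l/R_j$. After $N_j$ steps, the pair $(x,u)$ is admissible for stage $j+1$.*

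*Proof.* Write $T,R,N,s$ for $T_j,R_j,N_j,s_j$, and put $t_l=T+l/R$. Vector estimates in this proof use the norm $\|\cdot\|_T$, which is within a factor $2$ of $\|\cdot\|_t$ throughout the stage. Let $X_l$ and $Y_l$ be the values of $x-z(t_l)$ and $u/R-z'(t_l)$ after $l$ steps.

The map $V(t,Y)=\Phi(z'(t)+Y)-z'(t)$ has bounded first and second derivatives for small $Y$, and $V(t,0)=0$ by (5.2). Hence

$$\|V(t,Y)\|_T\le C\|Y\|_T,\qquad\|V(t,Y)-V(T,Y')\|_T\le C\big(|t-T|\,\|Y\|_T+\|Y-Y'\|_T\big). \tag{5.9}$$

*Step 1: choice of $a$.* Put $Y^*=V(T,-X_0/\tau)$. Since $\Phi$ is an involution,

$$V(T,Y^*)=-X_0/\tau,\qquad\|Y^*\|_T\le C\eta/\tau. \tag{5.10}$$

We want the switch to change $Y$ by $\Delta=Y^*-Y_0$. Admissibility and $R=(1+h^4)R_{j-1}$ give

$$\Delta=h^4z'(T)+O(\eta)=h^4\big(z'(s)+O(h^{1/2})\big).$$

In terms of the initial pair, $\Delta=\Phi(z'(T)-X_0/\tau)-u/R$. Thus $(I-P)\Delta=O(h^6)$ by (5.4). Also,

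$$\langle Ax,z'(T)-X_0/\tau\rangle=\langle AX_0,z'(T)\rangle-\frac{F_1(x)-F_1(f)+F_1(X_0)}\tau,$$

which has modulus at most $C\eta$. Define

$$\zeta=\langle\Delta,Az(s)\rangle,\qquad\Gamma=\langle\Delta,Az'(s)\rangle,\qquad a=\frac{\Delta-\zeta Az(s)}\Gamma-z'(s).$$

Since $\langle Ax,u\rangle=0$ and $Az(s)-Ax=O(h)$, we have $|\zeta|\le C\eta$. Furthermore, $\Gamma=h^4(1+O(h^{1/2}))$ and $a=O(h^{1/2})$. By (5.2), the vector $a$ satisfies (5.5).

*Step 2: closeness for every $\theta\in[-\theta_0,\theta_0]$.* As long as the pairs are $h^{5/2}$-close, (5.2), (5.4), (5.8) and Taylor's formula give

$$\begin{aligned}Y_{l+1}&=Y_l+(-\nu_lq_l+e_l)/R,&\|e_l\|_T&\le C(\|X_l\|_T+h^6),\\X_{l+1}&=X_l+\big(V(t_{l+1},Y_{l+1})+e_l'\big)/R,&\|e_l'\|_T&\le Ch^{10}.\end{aligned} \tag{5.11}$$

The discrete Gronwall inequality yields

$$\|X_{l+1}\|_T+\|Y_{l+1}\|_T\le C\Big(h^4+\frac1R\sum_{i\le l}\nu_i\Big). \tag{5.12}$$

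At most $2hR+1$ of the $\nu_i$ are nonzero, and each is $O(h^2)$. The right side is therefore $O(h^3)$. By induction, all pairs in the stage are defined and $h^{5/2}$-close.

*Step 3: choice of $\theta$.* The number $R^{-1}\sum_{l<N}\nu_l$ depends continuously on $\theta$. By Lemma 5.5, it is zero at $\theta=-\theta_0$ and at least $ch^3>\Gamma$ at $\theta=\theta_0$. Choose $\theta$ so that it equals $\Gamma$. Now (5.12) gives $X_l,Y_l=O(h^4)$.

Let $l_*$ be the first index with $t_{l_*}\ge T+2h$. Then $\nu_l=0$ for $l\ge l_*$. Summing (5.11) over $l<l_*$ and using Lemma 5.5(iii), we obtain

$$X_{l_*}=X_0+O(h^5),$$

$$Y_{l_*}=Y_0+\Gamma P(z'(s)+a)+O(h^5)=Y^*-\zeta PAz(s)+O(h^5).$$

In particular, $\|Y_{l_*}-Y^*\|_T\le C\eta$.

*Step 4: the rest of the stage.* Put $Z_l=\|X_l\|_T+\tau\|Y_l\|_T$. For $l\ge l_*$, (5.9) and (5.11) give

$$Z_{l+1}\le\Big(1+\frac C{\tau R}\Big)Z_l+\frac{Ch^6}R.$$

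Since $N\le2\tau R$ and $Z_{l_*}\le C\eta$, we have $Z_l\le C\eta$. The first line of (5.11) then gives $\|Y_l-Y^*\|_T\le C\eta$. By (5.9) and (5.10),

$$\|V(t_l,Y_l)+X_0/\tau\|_T\le C\eta\qquad(l_*\le l\le N).$$

Sum the second line of (5.11), using $(N-l_*)/R=\tau+O(h)$. The terms in $X_0$ cancel up to $O(h\eta)$. For small $h$ we obtain

$$\|X_N\|_{T_{j+1}}\le C_*\tau\eta,\qquad\|Y_N\|_{T_{j+1}}\le C_*\eta/\tau,$$

where $C_*$ does not depend on $\tau$. We fix $\tau\le1/C_*$. The final pair is then admissible for stage $j+1$. □

### 5.3. The exponential lower bound

**Theorem 5.7.** *There are absolute constants $\kappa_0,c_0,C_0>0$ with the following property. For every $m\ge3$ there are $n\le C_0m$, quadratic functions $F_1,\dots,F_m$ on $\mathbb R^n$ with $I\preceq\nabla^2F_i\preceq\kappa_0I$, and a point $x_0$, such that the exact version of Algorithm 1 satisfies*

$$\|v(x_k)\|\ge\|v(x_0)\|>0\qquad\text{for all }k\le2^{c_0m}.$$

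*This holds for $\beta_k^{FR}$, $\beta_k^{CD}$ and $\beta_k^{DY}$, and for $\beta_k^{NMDY}$ with every $\mu>1$.*

*Proof. Step 1: the points.* Let $R=R_0=h^{-10}$, and put

$$x_1=Pf,\qquad e=Pz'(0)-\frac{\langle Ax_1,Pz'(0)\rangle}{\langle Ax_1,x_1\rangle}\,x_1,\qquad u_0=Re,\qquad x_0=x_1-R^2e.$$

Then $\|e-z'(0)\|_0=O(h^6)$, and $(x_1,u_0)$ is admissible for stage $1$. Apply Lemma 5.6 successively for $j=1,\dots,m-2$.

The hypothesis on $F_1$ in that lemma remains valid. Indeed, $F_1(x_1)-F_1(f)=O(h^6)$, and a step in stage $j$ lowers $F_1$ by $1/(2\langle Au^+,u^+\rangle)\le R_j^{-2}$. The total decrease is at most $\sum_{j\ge1}R_j^{-1}=h^6$.

We obtain switches $H_1,\dots,H_{m-2}$ and pairs $(x_k,u_{k-1})$ for $1\le k\le N:=\sum_jN_j$. Assign each pair to the stage in which (5.8) is applied to it. Let $t_k$ be its time, and let $p_k=\tilde p(x_k)$ be computed with the switch of that stage. By (5.6),

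$$p_k=-Az(t_k)+O(h^2). \tag{5.13}$$

*Step 2: the objectives.* Fix $\gamma>0$ with $\gamma\|\nabla^2H\|\le\frac18$. With $\ell$ and $\tilde M$ from Lemma 5.3, put $\Pi x=x-\ell(x)x_0/\ell(x_0)$. The objectives are the restrictions to $E$ of $F_1$ and

$$F_2(x)=\tilde M(\Pi x)+R^{-4}F_1(x-x_0)-\frac{\langle u_0,x\rangle}{\|u_0\|^2},\qquad F_{j+2}=F_1+\gamma H_j.$$

All their Hessians lie between $\frac14R^{-4}I$ and $CI$, and $\nabla^2F_i\succeq\frac18I$ for $i\ne2$. Since $\|x_0/\ell(x_0)-z'(0)\|_0=O(h^6)$, expanding $\tilde M(\Pi x)$ gives

$$F_2=G+R^{-4}F_1+Z,\qquad\|\nabla Z(x)\|_0=O(h^6)(1+\|x\|). \tag{5.14}$$

*Step 3: $p(x_k)=p_k$ for $k\ge1$.* Let $k$ belong to stage $j$. By (5.7), $\langle\nabla F_1(x_k),p_k\rangle=-1$ and $\langle\nabla F_{j+2}(x_k),p_k\rangle\le-1$, with equality if $\nu>0$. Moreover,

$$p_k=-\Big(\frac{1+\nu S}{\|g\|^2}-\frac\nu\gamma\Big)P\nabla F_1(x_k)-\frac\nu\gamma P\nabla F_{j+2}(x_k).$$

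Both multipliers are nonnegative because $\nu=O(h^2)$.

For $i\ne j$, let $S_i$ be the value of $S$ for $H_i$. Then

$$\langle\nabla H_i(x_k),p_k\rangle\le S_i/\|g\|^2+C\nu.$$

We have $|t_k-s_i|\ge h$, and $|t_k-s_i|\ge\tau/2$ if $\nu>0$. By Lemma 5.5(ii), the right side is negative. Hence $\langle\nabla F_{i+2}(x_k),p_k\rangle\le-1$.

Finally, (5.13), (5.14) and Lemma 5.3 give

$$\langle\nabla F_2(x_k),p_k\rangle=-\psi_G(t_k)+O(h^2)\le-\tfrac32. \tag{5.15}$$

Lemma 2.3 now shows that $p(x_k)=p_k$.

*Step 4: $\mathcal Q(x_k,u_{k-1})=0$ for $k\ge1$.* By construction, $\langle\nabla F_1(x_k),u_{k-1}\rangle=0$. By Lemma 5.5(i), $\langle\nabla F_i(x_k),u_{k-1}\rangle<0$ for all $i\ge3$. It remains to show that $a_k=\langle\nabla F_2(x_k),u_{k-1}\rangle$ is negative.

Since $\Pi x_0=0$, we have $\nabla F_2(x_0)=-u_0/\|u_0\|^2$ and $\Pi e=R^{-2}\Pi x_1$. Therefore

$$a_1=-1+R^3\langle\nabla^2F_2\,e,e\rangle=-1+O(1/R)<0.$$

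Since $\nabla^2G\,z'(0)=0$, there is an absolute constant $t_*\in(0,1)$ such that $\langle\nabla^2G\,z'(t),z'(t)\rangle\le1$ on $[0,t_*]$. If $t_{k+1}\le t_*$, then closeness, (5.14) and (5.15) give

$$a_{k+1}=a_k+\langle\nabla F_2(x_k),p_k\rangle+\frac{\langle\nabla^2F_2\,u_k,u_k\rangle}{\langle Au_k,u_k\rangle}\le a_k.$$

Thus $a_k<0$ while $t_k\le t_*$. If $t_k>t_*$ and $k$ belongs to stage $j$, then Lemmas 5.3 and 5.4, together with (5.1) and (5.14), give

$$a_k/R_j\le\big(-ct_*+O(h^{5/2})\big)/w(t_k)<0.$$

*Step 5: the first step and the count.* For $i\ne2$, Step 4 gives

$$\langle\nabla F_i(x_0),u_0\rangle=\langle\nabla F_i(x_1),u_0\rangle-R^3\langle\nabla^2F_i\,e,e\rangle\le-\tfrac18R^3\|e\|^2\le-1.$$

Since $\nabla F_2(x_0)=-u_0/\|u_0\|^2$, Lemma 2.3 gives $p(x_0)=u_0$.

Multiplying all objectives by $4R^4$ puts their Hessians between $I$ and $\kappa_0I$. It changes neither the iterates nor the ratios $\|v_k\|/\|v_0\|$. So Lemma 3.3 applies, and $x_0,\dots,x_N$ are the iterates of all four methods. Before rescaling,

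$$\|v(x_0)\|=\frac1{R\|e\|}\le\frac12\le\frac1{\|p_k\|}=\|v(x_k)\|\qquad(1\le k\le N).$$

Finally, $N\ge\tau R(1+h^4)^{m-2}\ge(1+h^4)^m$. As $\tau$ and $h$ are absolute constants, the theorem follows with $n=\dim E$ and $c_0=\log_2(1+h^4)$. □

For countably many objectives, define $\mathcal Q$ by a supremum, and let $-v(x)$ be the element of least norm in the closed convex hull of the gradients.

**Corollary 5.8.** *There are quadratics $F_1,F_2,\dots$ on $L^2(\mathbb R)$, with $I\preceq\nabla^2F_i\preceq\kappa_0I$ and $\sup_i\|\nabla F_i(0)\|<\infty$, and a starting point, for which all four methods with exact line search satisfy $\inf_k\|v(x_k)\|>0$.*

*Proof.* Take $E=L^2(\mathbb R)$ and $P=I$. Then (5.4) holds for all $t\ge0$, so Lemma 5.6 can be applied for every $j\ge1$. All estimates are uniform in the index of the objective. The proofs of Lemma 2.3, Lemma 3.3 and Theorem 5.7 apply unchanged. □

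**Remark 5.9.** In Corollary 5.8, both $k$ and $\|u_k\|$ have order $R_j$ during stage $j$. Hence $\mathcal Q^2(x_k,d_k)/\|d_k\|^2$ has exact order $k^{-2}$, the order obtained in the proof of [13, Theorem 4.4]. That estimate therefore cannot be improved uniformly in the numbers of objectives and variables.

## 6. Conclusions

With exact line search, the unrestarted multiobjective FR, CD, DY and NMDY methods can need exponentially many iterations on quadratic MOPs with bounded condition number. For fixed $\kappa\ge\kappa_0$ and fixed relative accuracy, their worst case is $2^{\Theta(m)}$, and it is attained in dimension $O(m)$. Sufficient descent and global convergence therefore do not preserve the efficiency of the scalar CGM. The parameter $\max\{0,\min\{\beta_k^{HS},\beta_k^{NMDY}\}\}$ keeps sufficient descent and has a linear rate independent of $m$ under Condition A.

Our lower bound is a worst-case statement with a very large $\kappa_0$ and a very small $c_0$. Exact steps are admissible Wolfe steps for $\rho\le1/2$, but we do not claim that every implementation of the Wolfe search is slow. We have not determined whether the lower bound holds for every $\kappa_0>1$, or whether the joint dependence on $m$ and $\varepsilon$ in Theorem 4.1 is sharp.
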